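\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,microtype,booktabs,enumitem}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\thst}{\theta^{\star}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\D}{\Delta}
\newcommand{\err}{\operatorname{err}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}

\title{Optimal Contextual Pricing without Markdowns:\\
Arbitrary Price Menus under Agnostic Demand}
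\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller facing linear valuations and an unknown, possibly discontinuous demand curve can reach $\widetilde O(T^{2/3})$ regret when a whole interval of prices is allowed. The known algorithm lowers each price slightly so that it falls on the safe side of a jump. This is impossible when prices must come from a menu, and generic methods then guarantee only $\widetilde O(T^{3/4})$. We show that markdowns are unnecessary. With i.i.d.\ contexts in dimension $d$, Rank-Audit Elimination Pricing has regret $\widetilde O(d^{1/3}T^{2/3})$ for every noise law, every context law, and every fixed or i.i.d.\ menu. The bound does not involve the number or spacing of the prices, and the exponent $2/3$ is necessary already for two prices. Discontinuities do become costly when the menu is revised. With $\Gamma$ successive menus and fixed $d$, the minimax regret is $\widetilde\Theta(\min\{\Gamma^{1/3}T^{2/3},T^{3/4}\})$, although the demand curve never changes.
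\end{abstract}

\section{Introduction}\label{sec:intro}

A learner who sees one bit of feedback, and is unsure where a threshold lies, can often protect itself by stepping a little to the safe side. Dynamic pricing relies heavily on this move: a slightly low price costs little, while a slightly high one may lose the sale. Many sellers cannot take small steps. They choose among fare classes, price points such as 19.99 and 24.99, or a few discounts from a list price. Finite price sets are accordingly common in revenue management \citep{ferreira2018}.

We add this restriction to the linear valuation model.

\medskip
\noindent\fbox{\parbox{0.95\textwidth}{\textbf{Contextual pricing on a menu.} In each round $t=1,\ldots,T$:
\small
\begin{enumerate}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item The seller is shown a context $x_t\in\R^d$ and a menu $P_t\subseteq[0,1]$.
\item A buyer arrives with hidden valuation $y_t=\langle x_t,\thst\rangle+\xi_t$.
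\item The seller chooses $p_t\in P_t$, learns $o_t=\Ind\{p_t\le y_t\}$, and earns $p_to_t$.
\end{enumerate}}}
\medskip

When the menu is an interval containing all valuations, \citet{xu2026} prove that arbitrary jumps in demand are compatible with the optimal regret $\widetilde O(T^{2/3})$. They estimate $\thst$ from uniformly random prices and absorb the estimation error with a small markdown. A menu permits neither step. The parameter need not be identifiable, and even a very accurate estimate may be insufficient. An allowed price can lie arbitrarily close to a jump while the next lower price is far away, so the seller must find out which side of the jump it is on.

For $K$ equally spaced prices there are two obvious approaches. Treating prices as the arms of a contextual bandit gives regret $\widetilde O(K^{1/3}T^{2/3})$. Using one step of the menu as a markdown can cost order $T/K$. At $K=T^{1/4}$ both give $T^{3/4}$. We ask whether the rate $T^{2/3}$ comes from the valuation model itself or from the freedom to mark down.

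\paragraph{Main contribution.}
It comes from the model. Theorem~\ref{thm:main} gives regret $\widetilde O(d^{1/3}T^{2/3})$ whenever the pairs $(x_t,P_t)$ are i.i.d. This covers every fixed menu, menus that depend on the context, and random menus. Proposition~\ref{prop:two} shows that $T^{2/3}$ is necessary even for two prices.

Theorem~\ref{thm:revisions} then identifies a real cost of discontinuity. If the seller works through $\Gamma$ menus in succession, the minimax regret is $\widetilde\Theta(\min\{\Gamma^{1/3}T^{2/3},T^{3/4}\})$ for fixed $d$. For $\Gamma\le T^{1/4}$ it is therefore optimal, up to logarithms, to discard all data at each revision. The lower bound uses no contexts. In that setting Lipschitz demand allows regret $\widetilde O(T^{2/3})$ for every $\Gamma$.

\paragraph{Scope of agnosticism.}
The noise may have any law on $\R$. We need no bound on the contexts or on $\thst$, no covariance condition, and no relation between the menu and the range of valuations. Our results are statistical. The algorithm takes time $T^{O(d)}$, whereas that of \citet{xu2026} is polynomial in $d$ as well.

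\paragraph{Algorithmic idea.}
We take the safety margin in rank instead of price. Sort a sample of offers by residual price and measure demand on the middle third. By monotonicity, the result is a lower bound for the cheapest third and an upper bound for the dearest third, however close their residuals are. This lets us run a binary search through the menu for every demand level at once.

\paragraph{Technical contribution.}
Sorting requires $\thst$. A wrong parameter may misplace only a few offers at each demand level, yet misplace the best offer for most buyers. Checking every level carefully is too slow. Instead we audit randomly chosen levels, with audits of all dyadic lengths. Because the levels share one parameter, any parameter that passes has small total error, including at levels that were barely examined. This saves a factor equal to the number of levels, which is the difference between $T^{3/4}$ and $T^{2/3}$.

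\begin{table}[t]
\caption{Regret for linear valuations, with $d$ fixed.}\label{tab:comparison}
\centering\small
\begin{tabular}{llll}
\toprule
Allowed prices & Noise & Regret & Reference\\
\midrule
Interval & Lipschitz & $\widetilde O(T^{2/3})$ & \citet{tullii2024}\\
Interval & Agnostic, bounded & $\widetilde O(T^{3/4})$ & \citet{xu2022}\\
Interval & Agnostic, bounded & $\widetilde O(T^{2/3})$ & \citet{xu2026}\\
\textbf{Any fixed or i.i.d.\ menu} & Arbitrary & $\widetilde O(T^{2/3})$ & Theorem~\ref{thm:main}\\
\textbf{Two prices} & Arbitrary & $\Omega(T^{2/3})$ & Proposition~\ref{prop:two}\\
\textbf{$\Gamma$ successive menus} & Arbitrary & $\widetilde\Theta(\Gamma^{1/3}T^{2/3}\wedge T^{3/4})$ & Theorem~\ref{thm:revisions}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:comparison} compares the rates. After a review of earlier work in Section~\ref{sec:related}, Sections~\ref{sec:setup}--\ref{sec:main} give the model, the algorithm and its analysis. Section~\ref{sec:lower} treats lower bounds and revisions, and Section~\ref{sec:conclusion} discusses limitations. The appendix contains complete proofs.

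\section{Related Work}\label{sec:related}

\paragraph{Contextual pricing with regular noise.}
For Lipschitz demand, \citet{tullii2024} obtain regret $\widetilde O((dT)^{2/3})$, and \citet{gong2024} obtain $\widetilde O(d^{1/3}T^{2/3})$ with i.i.d.\ contexts. Both work with an interval of prices. Smoother demand curves are studied by \citet{fan2024} and \citet{chai2026}, among others. Theorem~\ref{thm:main} reaches the rate $d^{1/3}T^{2/3}$ with neither continuity nor an interval.

\paragraph{Agnostic contextual pricing.}
Our starting point is \citet{xu2026}. Their markdown traps the mean of an observation between two neighbouring values of the demand curve, and Lemma~\ref{lem:sandwich} is a version of that sandwich in ranks. Earlier, \citet{xu2022} obtained $\widetilde O(T^{3/4})$ for adversarial contexts by running EXP4 over discretized parameters and noise laws. We adapt this reduction for frequently revised menus. Their algorithm also lowers prices to absorb discretization error, as does the algorithm of \citet{lykouris2025} for heterogeneous buyers. We know of no earlier bound below $T^{3/4}$ that holds uniformly over menus.

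\paragraph{Active learning and testing.}
Repeatedly labelling a constant fraction of a sorted population is familiar from learning with comparison queries \citep{kane2017}. There an oracle supplies the order, whereas we must find and verify it from purchases. Our schedule of audit lengths is Levin's work investment strategy \citep{levin1987,goldreich2017}. The outer loop is successive elimination \citep{evendar2006}.

\paragraph{Lower bounds.}
The bound for revised menus builds on the nearly equal-revenue instances of \citet{kleinberg2003} and the bandit argument of \citet{auer2002}. The new step is to fit many such instances into one demand curve, so that solving one is of no help with the next. Changing action sets have been studied as sleeping bandits \citep{kleinberg2010}, including with Lipschitz rewards \citep{slivkins2014}.

\section{Problem Setup}\label{sec:setup}

An \emph{arrival} is a pair $s=(x,P)$, where $x\in\R^d$ and $P\subseteq[0,1]$ is nonempty and compact. Let $S(w):=\Pp(\xi_t\ge w)$. Demand, revenue and optimal revenue are
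\[
q(s,p):=S(p-\langle x,\thst\rangle),\qquad \pi(s,p):=p\,q(s,p),\qquad V^\star(s):=\sup_{p\in P}\pi(s,p).
\]
With $s_t=(x_t,P_t)$, the regret is $R_T:=\E\sum_{t=1}^T\{V^\star(s_t)-\pi(s_t,p_t)\}$.

\subsection{Assumptions}

\begin{assumption}[Exogenous noise]\label{ass:noise}
The variables $\xi_t$ are i.i.d.\ and independent of the arrivals.
\end{assumption}

\begin{assumption}[Stochastic arrivals]\label{ass:iid}
The arrivals $s_t$ are i.i.d.
\end{assumption}

The seller knows neither distribution, and $\thst\in\R^d$ is arbitrary and unknown.

\paragraph{Scope of the assumptions.}
On a menu, the contexts cannot be left unrestricted. Take $P_t=\{\frac12,1\}$, $\thst=1$ and $\xi_t\equiv1-\zeta$, with $\zeta$ drawn once, uniformly from $[0,\frac12]$. Let $x_t$ be the midpoint of the dyadic interval of length $2^{-t}$ that contains $\zeta$. The low price always sells. Given what the seller has seen, the high price sells with probability $\frac12$. Every policy thus earns $\frac12$ per round on average, while the benchmark earns $\frac34$.

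\subsection{Notation}

Throughout, $T\ge2$, $L:=\lceil\log_2(3T)\rceil$ and $h:=32dL$. The letters $C,c$ denote positive absolute constants, and $\widetilde O$ hides only powers of $\log T$. We write $\Pp_s$ and $\E_s$ for averages over a fresh arrival with everything else held fixed.

In Sections~\ref{sec:alg} and~\ref{sec:main}, each menu is first reduced to its lowest price in each interval $[(i-1)/T,i/T]$. Demand is non-increasing in price, so $V^\star$ falls by at most $1/T$. At a cost of $1$ in regret, we may therefore assume $|P|\le T$.

\section{Algorithm}\label{sec:alg}

Rank-Audit Elimination Pricing (Algorithm~\ref{alg:main}) is built on a subroutine, \textsc{Label} (Algorithm~\ref{alg:label}). The subroutine receives a budget $n$, which is a power of two, and $N\ge2$ pricing rules $a_1,\ldots,a_N$ with $a_j(s)\in P$. Put
\[
\D:=1/N,\qquad v_j:=j/N,\qquad m:=2h+3LN^2,
\]
\[
q_j(s):=q(s,a_j(s)),\qquad w_{j,\theta}(s):=a_j(s)-\langle x,\theta\rangle .
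\]
\emph{Query $j$} asks whether $q_j(s)$ is above or below $v_j$. The subroutine returns labels $\lambda_j(s)\in\{+1,-1,0\}$, meaning above, below and undecided. It works in iterations, each consisting of a sampling step and an audit step.

\paragraph{Rank proposals.}
Let $U(s):=\{j:\lambda_j(s)=0\}$ at the start of an iteration. The sampling step lasts $n$ rounds. In each, we draw $J_t$ uniformly from $U(s_t)$ and post $a_{J_t}(s_t)$. If $U(s_t)$ is empty, we set $J_t=0$ and post $a_1(s_t)$. A query is \emph{ready} if it is drawn at least $3m$ times.

Every $\theta\in\R^d$ now proposes a sign $\sigma_{j,\theta}$ and a set of arrivals $G_{j,\theta}$ for each ready query $j$. Sort the first $3m$ samples of the query by $w_{j,\theta}$, breaking ties by time. Let $w_{(1)}\le\cdots\le w_{(3m)}$ be the sorted residuals, and let $\bar o$ be the mean outcome at ranks $m+1,\ldots,2m$. Define
\begin{equation}\label{eq:proposal}
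(\sigma_{j,\theta},G_{j,\theta}):=
\begin{cases}
\bigl(+1,\ \{s:j\in U(s),\ w_{j,\theta}(s)\le w_{(m)}\}\bigr)&\text{if }\bar o\ge v_j,\\[2pt]
\bigl(-1,\ \{s:j\in U(s),\ w_{j,\theta}(s)\ge w_{(2m+1)}\}\bigr)&\text{if }\bar o<v_j.
\end{cases}
\end{equation}
If $j$ is not ready, the proposal is $(+1,\emptyset)$.

\paragraph{Audits.}
An \emph{audit of length $b$} draws one query $j$ uniformly from $\{1,\ldots,N\}$ and posts $a_j(s_t)$ for $b$ rounds. Write $\sigma=\sigma_{j,\theta}$. The audit \emph{flags} the pair $(\theta,\theta')$ if
\begin{equation}\label{eq:flag}
\max_{\tau\in\R}\ \sum_{t\in\text{audit}}\Ind\{s_t\in G_{j,\theta},\ \sigma w_{j,\theta'}(s_t)\ge\tau\}\,\bigl(\sigma(v_j-o_t)-2\D\bigr)\ \ge\ LN .
\end{equation}
In words, the challenger $\theta'$ has found a part of the proposed set on which the outcomes contradict the proposed sign.

The audit step runs $n/b$ independent audits of each length $b\in\{1,2,4,\ldots,n\}$. A parameter $\theta$ \emph{passes} if, for every $b$ and every $\theta'\in\R^d$, at most $h+2$ audits of length $b$ flag $(\theta,\theta')$.

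\begin{algorithm}[htbp]
\caption{\textsc{Label}$(a_1,\ldots,a_N;n)$}\label{alg:label}
\begin{algorithmic}[1]
\State Set $\lambda_j\equiv0$ for all $j$.
\For{$48L^2$ iterations}
\State Run the sampling step, which defines the proposals \eqref{eq:proposal}.
\State Run the audit step. Let $\hth$ be any passing parameter, or $0$ if none passes.
\State For every $j$, set $\lambda_j(s)\gets\sigma_{j,\hth}$ on $G_{j,\hth}$.
\EndFor
\State \Return $\lambda_1,\ldots,\lambda_N$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Rank-Audit Elimination Pricing}\label{alg:main}
\begin{algorithmic}[1]
\State Let $n_0$ be the least power of two with $n_0\ge(dL^5)^{2/3}T^{1/3}$. Set $A_1(s)\gets P$.
\For{stage $\ell=1,2,\ldots$, stopping as soon as $T$ rounds have been played}
\State Set $N\gets2^\ell$, $\D\gets2^{-\ell}$, $n\gets4^\ell n_0$. Write $A_\ell(s)=\{p^1<\cdots<p^k\}$.
\State Set $\lo_j(s)\gets0$ and $\hi_j(s)\gets k+1$ for $j=1,\ldots,N$.
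\For{$L$ search steps}
\State $i_j(s)\gets\max\{1,\lfloor(\lo_j(s)+\hi_j(s))/2\rfloor\}$ and $a_j(s)\gets p^{i_j(s)}$.
\State $(\lambda_1,\ldots,\lambda_N)\gets\textsc{Label}(a_1,\ldots,a_N;n)$.
\For{all $(j,s)$ with $\hi_j(s)-\lo_j(s)>1$}
\State Set $\lo_j(s)\gets i_j(s)$ if $\lambda_j(s)=+1$, and $\hi_j(s)\gets i_j(s)$ if $\lambda_j(s)=-1$.
\EndFor
\EndFor
\State Call $s$ \emph{resolved} if no label returned for it in this stage is $0$.
\State $\hat q(s,p^i)\gets\max(\{0\}\cup\{v_j:i\le\lo_j(s)\})$ and $\hat\pi(s,p)\gets p\,\hat q(s,p)$.
\State For resolved $s$, set $A_{\ell+1}(s)\gets\{p\in A_\ell(s):\hat\pi(s,p)\ge\max_{A_\ell(s)}\hat\pi(s,\cdot)-8\D\}$.
\State For other $s$, set $A_{\ell+1}(s)\gets A_\ell(s)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Mechanics of the Algorithm}

\paragraph{Searching by demand level.}
For each level $v_j$, a stage searches for the highest active price whose demand is about $v_j$ or more. Together the searches estimate demand at every active price, and the size of the menu affects only their depth. All functions of $s$ are stored as rules and evaluated when an arrival occurs.

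\paragraph{Why audits have many lengths.}
Ignore $d$ and logarithms. Detecting a labelling error of expected size $e$ at one query takes about $N/e$ rounds. An even split of the budget thus certifies error $N^2/n$ per query and $N^3/n$ in total. But a large total comes either from large errors at a few queries or from small errors at many. Numerous short audits find the first kind, and a few long audits find the second. Using all lengths certifies a total of $N^2/n$.

\paragraph{Role of undecided labels.}
At fine scales some arrivals remain unresolved. They keep their current active prices, so their loss is governed by the last stage that resolved them.

\section{Regret Analysis}\label{sec:main}

\begin{theorem}[Cumulative regret]\label{thm:main}
Under Assumptions~\ref{ass:noise} and~\ref{ass:iid}, the regret of Algorithm~\ref{alg:main} is at most
\[
C\,d^{1/3}\,T^{2/3}\log^4T .
\]
The constant $C$ does not depend on $\thst$, the noise law, or the law of contexts and menus.
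\end{theorem}

\paragraph{Proof architecture.}
The true parameter makes valid proposals, and the proposals of every parameter cover a constant share of what is undecided. The audits admit the true parameter and exclude all parameters with large total error. So any passing parameter makes safe progress, whether or not it is near $\thst$.

\paragraph{Key lemmas.}
Lemmas~\ref{lem:sandwich}--\ref{lem:audits} concern one iteration of \textsc{Label} that ends within the horizon, so that $2\le N\le n\le T$. Probabilities are conditional on the history before that iteration.

\begin{lemma}[Rank sandwich]\label{lem:sandwich}
With probability at least $1-NT^{-4}$,
\begin{equation}\label{eq:valid}
\sigma_{j,\thst}\,(v_j-q_j(s))\le\D\qquad\text{for all $j$ and all }s\in G_{j,\thst}.
\end{equation}
\end{lemma}

\begin{proof}[Proof sketch]
The mean outcome of the middle third is accurate to $\D$. The proposed set lies entirely on one side of that third. See Appendix~\ref{app:sandwich}.
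\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
Suppose $\beta:=\Pp_s(U(s)\ne\emptyset)\ge12Nm/n$. With probability at least $1-2NT^{-4}$, every $\theta\in\R^d$ satisfies
\[
\E_s\left[\frac{|\{j:s\in G_{j,\theta}\}|}{\max\{1,|U(s)|\}}\right]\ge\frac{\beta}{24}.
\]
\end{lemma}

\begin{proof}[Proof sketch]
Ready queries carry half of the mass, and each proposal contains a third of its sample. See Appendix~\ref{app:progress}.
\end{proof}

For the next two lemmas, condition also on the sampling step, and define
\[
\err_j(\theta):=\E_s\Bigl[\Ind\{s\in G_{j,\theta}\}\bigl(\sigma_{j,\theta}(v_j-q_j(s))-3\D\bigr)_+\Bigr].
\]

\begin{lemma}[One audit]\label{lem:one-audit}
Fix $\theta$ and $\theta'$. Consider an audit of length $b$ that draws query $j$.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item If \eqref{eq:valid} holds, it flags $(\thst,\theta')$ with probability at most $1/T$.
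\item If $\err_j(\theta)\ge32LN/b$, it flags $(\theta,\thst)$ with probability at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
In (i), the sum in \eqref{eq:flag} has negative drift. In (ii), a threshold on the true residual isolates the mislabelled arrivals. See Appendix~\ref{app:one-audit}.
\end{proof}

\begin{lemma}[Passing parameters]\label{lem:audits}
Suppose \eqref{eq:valid} holds. With probability at least $1-LT^{-4}$, the parameter $\thst$ passes, and every passing $\theta$ satisfies
\[
\sum_{j=1}^N\err_j(\theta)\le CdL^3N^2/n .
\]
\end{lemma}

\begin{proof}[Proof sketch]
Regard each whole audit as one i.i.d.\ observation. Uniform convergence over $(\theta,\theta')$ then limits the number of queries with error above each dyadic level. See Appendix~\ref{app:audits}.
\end{proof}

Let $\mathcal E$ be the event that the conclusions of Lemmas~\ref{lem:sandwich}, \ref{lem:progress} and~\ref{lem:audits} hold in every completed iteration to which they apply. There are at most $T$ iterations, so $\Pp(\mathcal E^c)\le T(3T+L)T^{-4}\le6T^{-2}$. The \emph{error} of a returned label is
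\[
e_j(s):=\bigl(\lambda_j(s)(v_j-q_j(s))-3\D\bigr)_+ .
\]

\begin{lemma}[Simultaneous labelling]\label{lem:label}
On $\mathcal E$, every completed call of \textsc{Label} satisfies
\[
\Pp_s(\lambda_j(s)=0\text{ for some }j)\le\frac{12Nm}{n},\qquad
\E_s\sum_{j=1}^Ne_j(s)\le\frac{CdL^5N^2}{n}.
\]
\end{lemma}

\begin{proof}[Proof sketch]
Until the first bound holds, the mean harmonic number of $|U(s)|$ decreases geometrically. Errors add over iterations. See Appendix~\ref{app:label}.
\end{proof}

\begin{lemma}[Quality of active prices]\label{lem:gap}
On $\mathcal E$, every stage $\ell$ that begins within the horizon satisfies
\[
\gap_\ell:=\E_s\Bigl[V^\star(s)-\min_{p\in A_\ell(s)}\pi(s,p)\Bigr]\le32\cdot2^{-\ell}+CdL^7/n_0 .
\]
\end{lemma}

\begin{proof}[Proof sketch]
The best active revenue can fall only through label errors. After a resolved stage, all survivors are within $16\D$ of it, up to those errors. See Appendix~\ref{app:gap}.
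\end{proof}

\paragraph{Proof sketch of Theorem~\ref{thm:main}.}
Stage $\ell$ lasts $\widetilde O(4^\ell n_0)$ rounds and posts only active prices. Lemma~\ref{lem:gap} gives regret $\widetilde O(\sqrt{n_0T}+dT/n_0)$, and $n_0$ balances the two terms. Appendix~\ref{app:main} has the details.

\begin{remark}[Other valuation models]
The proof uses three properties of the model. Demand is non-increasing in price. It is a non-increasing function of a residual $w_{\thst}(x,p)$. Finally, the family $\{w_\theta\}$ orders any $k\ge2$ pairs $(x,p)$ in at most $k^{2d}$ ways, counting ties. Theorem~\ref{thm:main} holds for any family with these properties. Examples are $w_f=p-f(x)$ for a finite class $\mathcal F$, with $d=\max\{1,\lceil\log_4|\mathcal F|\rceil\}$, and the contextual elasticity model of \citet{xu2024} with an arbitrary unknown link. In the latter, $w_{\theta,\eta}=p\langle x,\eta\rangle-\langle x,\theta\rangle$ with $\langle x,\eta^\star\rangle>0$, and $d$ is doubled.
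\end{remark}

\section{Lower Bounds and Menu Revisions}\label{sec:lower}

Without contexts, a two-price menu is a two-armed bandit and has regret $O(\sqrt T)$. One feature is enough to make Theorem~\ref{thm:main} tight in $T$.

\begin{proposition}[Two prices]\label{prop:two}
Let $P_t=\{\frac12,1\}$, $d=1$ and $\thst=1$. For every policy and horizon, there is an instance satisfying Assumptions~\ref{ass:noise} and~\ref{ass:iid} on which $R_T\ge cT^{2/3}$.
\end{proposition}

The proof is in Appendix~\ref{app:two}. We now drop the requirement that menus be identically distributed. In the \emph{$\Gamma$-menu model}, contexts are i.i.d.\ and Assumption~\ref{ass:noise} holds. The horizon is divided into at most $\Gamma$ consecutive periods, each with a constant menu. The menus are subsets of a known list of at most $T$ prices. The periods and menus are fixed in advance, but the seller sees each menu only when it takes effect.

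\begin{theorem}[Cost of revisions]\label{thm:revisions}
Let $T\ge256$, $1\le\Gamma\le T$ and $\rho:=\min\{\Gamma^{1/3}T^{2/3},T^{3/4}\}$. In the $\Gamma$-menu model:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item There is a policy, not depending on $\Gamma$, with $R_T\le Cd^{1/3}\rho\log^4T$.
\item There is a price list for which every policy has $R_T\ge c\rho$ on some instance with $\thst=0$ and valuations in $[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For (i), restart Algorithm~\ref{alg:main} at each revision, and move to EXP4 after $T^{1/4}$ periods. For (ii), start with $K$ prices of nearly equal revenue. Each revision withdraws the best price and lowers all others by a tiny amount. Exactly one of them crosses an atom, and the seller has to search again. See Appendices~\ref{app:rev-upper} and~\ref{app:rev-lower}.
\end{proof}

\begin{remark}[Separation from Lipschitz demand]
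Suppose $\thst=0$ is known and $S$ has a fixed Lipschitz constant. Pool observations in $\lceil T^{1/3}\rceil$ equal price bins and post the menu price with the highest upper confidence bound on revenue. The standard analysis gives regret $\widetilde O(T^{2/3})$ for any sequence of menus \citep{kleinberg2010,slivkins2014}. Under revisions, monotone demand is therefore polynomially harder than Lipschitz demand.
\end{remark}

\section{Discussion and Conclusion}\label{sec:conclusion}

\paragraph{Limitations and extensions.}
Our bounds are tight in $T$ and $\Gamma$ up to logarithms. We do not show that the factor $d^{1/3}$ is necessary. We also leave open whether $T^{2/3}$ is attainable on every fixed menu for adversarial contexts of bounded precision. The constants are not optimized, and we make no claim about practical performance.

\paragraph{Computation.}
Whether $\theta$ passes depends only on how it orders the observed residuals. It therefore suffices to try one $\theta$ and one $\theta'$ from each face of an arrangement of at most $T^2$ hyperplanes. Labels of a new arrival are computed by replaying the stored halfspaces. Given the reduced menus, this takes $T^{O(d)}$ arithmetic operations. We have not obtained a running time polynomial in $d$.

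\paragraph{Ethical considerations.}
Menus can encode price caps or approved tariffs, and the algorithm obeys them even while exploring. This does not ensure equal treatment of groups, which depends on the features and menus supplied.

\paragraph{Conclusion.}
With stochastic arrivals, the optimal rate for agnostic contextual pricing needs only the order that the valuation model places on offers. No ability to perturb prices is required. Jumps in demand do limit how far knowledge carries from one menu to the next, and enough revisions raise the optimal exponent from $2/3$ to $3/4$.

\appendix

\section{Proofs for the Rank-Audit Analysis}

\subsection{Two standard facts}

\begin{fact}[Sign patterns]\label{fact:signs}
Any $M$ affine functions on $\R^D$ take at most $(2M+1)^D$ sign vectors in $\{-,0,+\}^M$. Hence, as $\theta$ ranges over $\R^d$, the residuals $p-\langle x,\theta\rangle$ order any $k\ge2$ pairs $(x,p)$ in at most $k^{2d}$ ways, counting ties.
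\end{fact}

The first bound follows from the recursion $f(M,D)\le f(M-1,D)+2f(M-1,D-1)$ for the number of faces of a hyperplane arrangement. For the second, apply it to the $\binom k2$ differences of residuals.

\begin{fact}[Relative deviations]\label{fact:vc}
Let $Z_1,\ldots,Z_k$ be i.i.d. Let $\mathcal G$ be a class of events that cuts out at most $\Pi$ subsets of any $2k$ points, and let $\gamma:=\ln(8\Pi/\delta)$. Write $\kappa(G):=|\{i:Z_i\in G\}|$ and $\bar\kappa(G):=k\Pp(Z_1\in G)$. With probability at least $1-\delta$, every $G\in\mathcal G$ satisfies $\bar\kappa-\kappa\le2\sqrt{\gamma\bar\kappa}$ and $\kappa-\bar\kappa\le2\sqrt{\gamma\kappa}$. In particular,
\[
\bar\kappa(G)\le2\kappa(G)+4\gamma,\qquad \kappa(G)\le2\bar\kappa(G)+4\gamma .
\]
\end{fact}

These are the relative deviation inequalities of Vapnik and Chervonenkis; see \citet[Theorem~5.1]{boucheron2005}. In this appendix we use $\Pi\le(3T)^{4d}$ and $\delta=T^{-4}$, for which $4\gamma\le32d\ln(3T)\le h$. We also use $e^{-L}\le1/(3T)$.

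\subsection{Proof of Lemma~\ref{lem:sandwich}}\label{app:sandwich}

\begin{proof}
The map $U$ is fixed during the sampling step, so the pairs $(s_t,J_t)$ of that step are independent of its noise variables. Condition on these pairs. They determine which queries are ready and, for each ready query, the middle third under $\thst$.

Fix a ready $j$, and let $\bar q$ be the mean of $q_j(s_t)$ over its middle third. The outcomes are conditionally independent. By Hoeffding's inequality, $|\bar o-\bar q|\le\D$ except with probability $2e^{-2m\D^2}\le2e^{-6L}\le T^{-4}$.

Let $s\in G_{j,\thst}$. If $\sigma_{j,\thst}=+1$, the true residual of $s$ is at most every residual in the middle third. Since $S$ is non-increasing,
\[
q_j(s)\ge\bar q\ge\bar o-\D\ge v_j-\D .
\]
If $\sigma_{j,\thst}=-1$, the same argument gives $q_j(s)\le\bar q\le\bar o+\D\le v_j+\D$. A union bound over $j$ finishes the proof.
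\end{proof}

\subsection{Proof of Lemma~\ref{lem:progress}}\label{app:progress}

\begin{proof}
For $1\le j\le N$, let $\beta_j:=\Pp(J_t=j)$, and let $\nu_j$ be the law of $s_t$ given $J_t=j$. Queries with $\beta_j=0$ can be ignored. We have $\sum_j\beta_j=\beta$, and the expectation in the lemma equals $\sum_j\beta_j\nu_j(G_{j,\theta})$.

Call $j$ heavy if $\beta_j\ge6m/n$. The other queries have total mass at most $6Nm/n\le\beta/2$. By the Chernoff bound, a heavy query fails to be ready with probability at most $e^{-6m/8}\le T^{-4}$.

Condition on the sequence $(J_t)$, and fix a ready $j$; in particular $3m\le n$. Its first $3m$ arrivals are i.i.d.\ from $\nu_j$, and $j\in U(s)$ holds $\nu_j$-almost surely. Consider the sets $\{w_{j,\theta}\le\tau\}$ and $\{w_{j,\theta}\ge\tau\}$ over all $\theta$ and $\tau$. By Fact~\ref{fact:signs}, they cut out at most $2(6m+1)(6m)^{2d}\le(3T)^{4d}$ subsets of any $6m$ arrivals.

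Each $G_{j,\theta}$ contains at least $m$ of the $3m$ samples. By Fact~\ref{fact:vc}, except with probability $T^{-4}$,
\[
m\le6m\,\nu_j(G_{j,\theta})+h\qquad\text{for all }\theta .
\]
Since $h\le m/2$, this gives $\nu_j(G_{j,\theta})\ge1/12$. Take a union bound over $j$ and sum over the heavy queries.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:one-audit}}\label{app:one-audit}

\begin{proof}
Let $\sigma$ be the sign of the proposal being audited, and put $X_t:=\sigma(v_j-o_t)-2\D$. This variable lies in an interval of length $1$, and $|X_t|\le2$.

(i) Condition on the arrivals of the audit. List those in $G_{j,\thst}$ in decreasing order of $\sigma w_{j,\theta'}$. Every sum in \eqref{eq:flag} is a partial sum along this list. The listed $X_t$ are independent, and \eqref{eq:valid} shows that their means are at most $-\D$. By Hoeffding's lemma,
\[
\E e^{8\D X_t}\le\exp\bigl(-8\D^2+(8\D)^2/8\bigr)=1 .
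\]
The maximal inequality for nonnegative supermartingales now bounds the probability of a flag by $e^{-8\D LN}=e^{-8L}\le1/T$.

(ii) Let $B:=\{s\in G_{j,\theta}:\sigma(v_j-q_j(s))>3\D\}$. For either sign, $\sigma(v_j-q_j(s))$ is a non-decreasing function of $\sigma w_{j,\thst}(s)$. The audit has finitely many arrivals, so some threshold $\tau$ in \eqref{eq:flag}, with $\theta'=\thst$, selects exactly those in $B$. It therefore suffices to show that $\sum_tY_t\ge LN$ with probability at least $1/2$, where $Y_t:=\Ind\{s_t\in B\}X_t$.

The $Y_t$ are i.i.d., with
\[
\mu:=\E Y_t=\err_j(\theta)+\D\,\Pp_s(B),\qquad \E Y_t^2\le4\Pp_s(B)\le4N\mu .
\]
By hypothesis $b\mu\ge32LN$. Chebyshev's inequality gives
\[
\Pp\Bigl(\sum_tY_t<\frac{b\mu}{2}\Bigr)\le\frac{16N}{b\mu}\le\frac12 ,
\]
and $b\mu/2\ge LN$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:audits}}\label{app:audits}

\begin{proof}
Fix a length $b$. The record of an audit consists of its query, arrivals and outcomes. Given the sampling step, the $n/b$ records are i.i.d. For each $(\theta,\theta')$, flagging is an event in the space of records.

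We count the flag patterns on any $2n/b$ records. These records and the sampling step together contain at most $3n$ context--price pairs. The way $\theta$ orders these pairs determines every sign $\sigma_{j,\theta}$. It also determines which audited arrivals lie in the proposed sets, because the thresholds in \eqref{eq:proposal} are residuals of sampled pairs. The way $\theta'$ orders the pairs determines the subsets available in \eqref{eq:flag}. By Fact~\ref{fact:signs}, there are at most $(3n)^{4d}$ patterns.

There are $1+\log_2n\le L$ lengths. So, with probability at least $1-LT^{-4}$, the conclusion of Fact~\ref{fact:vc} holds for all $b$, $\theta$ and $\theta'$. We work on this event.

By Lemma~\ref{lem:one-audit}(i), each pair $(\thst,\theta')$ is flagged by at most $2(n/b)/T+h\le h+2$ audits of length $b$. Hence $\thst$ passes.

Now let $\theta$ be any passing parameter, and let $M_b$ be the number of queries with $\err_j(\theta)\ge32LN/b$. By Lemma~\ref{lem:one-audit}(ii), a fresh audit of length $b$ flags $(\theta,\thst)$ with probability at least $M_b/(2N)$. At most $h+2$ such flags were observed. Therefore
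\[
\frac nb\cdot\frac{M_b}{2N}\le2(h+2)+h\le4h,\qquad\text{so}\qquad M_b\le\frac{8hNb}{n}.
\]
Each $\err_j(\theta)$ is at most $1$. It is thus either below $32LN/n$, or in $[32LN/b,\,64LN/b)$ for one of the lengths $b$. Consequently
\[
\sum_j\err_j(\theta)\le\frac{32LN^2}{n}+\sum_b\frac{64LN}{b}\cdot\frac{8hNb}{n}
\le\frac{(32L+512hL^2)N^2}{n}.
\]
Substituting $h=32dL$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:label}}\label{app:label}

\begin{proof}
On $\mathcal E$, the chosen $\hth$ passes in every iteration. A pair $(j,s)$ receives a nonzero label at most once, since proposals contain only undecided pairs. Hence $\E_s\sum_je_j(s)$ is the sum of $\sum_j\err_j(\hth)$ over the $48L^2$ iterations. Lemma~\ref{lem:audits} gives the second bound.

For the first, let $H(k):=\sum_{i=1}^k1/i$, with $H(0)=0$, and put $\Phi:=\E_sH(|U(s)|)$. Since $H(N)\le L$, we have $\beta\le\Phi\le L\beta$, where $\beta=\Pp_s(U(s)\ne\emptyset)$.

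Suppose that $\beta>12Nm/n$ at the end of the call. As $\beta$ never increases, Lemma~\ref{lem:progress} applies in every iteration. Because $H(k)-H(k-r)\ge r/k$, each iteration lowers $\Phi$ by at least $\beta/24\ge\Phi/(24L)$. At the end, therefore,
\[
\beta\le\Phi\le L\Bigl(1-\frac1{24L}\Bigr)^{48L^2}\le Le^{-2L}\le\frac1T\le\frac{12Nm}{n},
\]
which is a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

\begin{proof}
For a completed stage $r$, write $\D_r:=2^{-r}$. Let $E_r(s)$ be the total error of the labels returned for $s$ by the $L$ calls of that stage. Let $\alpha_r$ be the probability that a fresh arrival is unresolved in it. In every stage $n=N^2n_0$ and $m\le67dLN^2$. Lemma~\ref{lem:label} therefore gives
\begin{equation}\label{eq:stage}
\E_sE_r(s)\le CdL^6/n_0,\qquad \D_r\alpha_r\le CdL^2/n_0 .
\end{equation}

\paragraph{Demand estimates.}
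Fix an arrival resolved in stage $r$, and omit it from the notation. It has $k\le T$ active prices and $k+1\le2^L$, so every search ends with $\hi_j=\lo_j+1$.

If $1\le i\le\lo_j$, then the price $p^{\lo_j}\ge p^i$ was labelled $+1$ for query $j$. Thus $q(p^i)\ge v_j-3\D_r-E_r$. If $\lo_j<i\le k$, then $p^{\hi_j}\le p^i$ was labelled $-1$. Thus $q(p^i)\le v_j+3\D_r+E_r$.

Use the first inequality at the level $v_j=\hat q(p^i)$ and the second at the next level. When $\hat q(p^i)$ is $0$ or $1$, the missing inequality is trivial. Since prices are at most $1$,
\begin{equation}\label{eq:estimate}
|\hat\pi(p)-\pi(p)|\le4\D_r+E_r\qquad\text{for all }p\in A_r .
\end{equation}

\paragraph{Elimination.}
Let $V_r:=\max_{A_r}\pi$, attained at $p^\star$. By \eqref{eq:estimate} and the elimination rule,
\begin{equation}\label{eq:survivor}
\pi(p)\ge V_r-16\D_r-2E_r\qquad\text{for all }p\in A_{r+1}.
\end{equation}
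If $p^\star$ is eliminated, a maximizer $\hat p$ of $\hat\pi$ survives and has $\hat\pi(\hat p)>\hat\pi(p^\star)+8\D_r$. Then \eqref{eq:estimate} gives $\pi(\hat p)\ge V_r-2E_r$. Hence $V_{r+1}\ge V_r-2E_r$. This last inequality is immediate if $p^\star$ survives, and it also holds for unresolved arrivals.

\paragraph{Combining stages.}
For any arrival, let $r'$ be the last stage before $\ell$ that resolved it. If there is none, set $r'=0$ and $\D_0=1$. Since $V_1=V^\star$ and $A_\ell=A_{r'+1}$, the bounds above give
\[
V^\star-\min_{A_\ell}\pi\le16\D_{r'}+2\sum_{r<\ell}E_r .
\]
If $r'<\ell-1$, the arrival is unresolved in stage $r'+1$, and $\D_{r'}=2\D_{r'+1}$. Averaging over arrivals,
\[
\gap_\ell\le16\D_{\ell-1}+\sum_{r<\ell}\bigl(32\D_r\alpha_r+2\E_sE_r\bigr).
\]
At most $L$ stages are completed, so \eqref{eq:stage} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

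\begin{proof}
An iteration of \textsc{Label} takes at most $(L+1)n$ rounds. The number $T_\ell$ of rounds played in stage $\ell$ is deterministic, and
\[
T_\ell\le\min\{T,\ 4^\ell W\},\qquad W:=96L^4n_0 .
\]
Splitting at $2^\ell=\sqrt{T/W}$ and summing two geometric series gives $\sum_\ell2^{-\ell}T_\ell\le4\sqrt{WT}$.

In stage $\ell$ the posted price belongs to $A_\ell(s_t)$. The rule $A_\ell$ is fixed before the stage begins, and $s_t$ is independent of it. So each round of the stage has expected regret at most $\E[\gap_\ell]$. Apply Lemma~\ref{lem:gap} on $\mathcal E$ and the bound $\gap_\ell\le1$ elsewhere. Adding the cost of reducing the menus,
\[
R_T\le1+CL^2\sqrt{n_0T}+\frac{CdL^7T}{n_0}+\frac6T .
\]
With the chosen $n_0$, the right side is at most $Cd^{1/3}T^{2/3}L^{11/3}$.
\end{proof}

\section{Proofs for Lower Bounds and Menu Revisions}

We use two elementary observations. Any non-increasing assignment of values in $[0,1]$ to finitely many points of $(0,1]$ is realized by the survival function of a law supported on those points and $0$. Also, for $a,a'\in[\frac14,\frac12]$,
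\begin{equation}\label{eq:kl}
\mathrm{KL}\bigl(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a')\bigr)\le\frac{(a-a')^2}{a'(1-a')}\le\frac{16}{3}(a-a')^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}

\begin{proof}
Let $J:=\lceil T^{1/3}\rceil$ and $\varepsilon:=1/(16J)$. Let $x_t$ be uniform on the points $u_j:=j/(4J)$, $1\le j\le J$. Draw independent uniform signs $\omega_j$, and set
\[
S(1-u_j):=\tfrac18+j\varepsilon,\qquad S(\tfrac12-u_j):=\tfrac14+(2j+\omega_j)\varepsilon .
\]
Both sequences are non-decreasing in $j$. The first is at most $\frac3{16}$, and the second lies in $[\frac14,\frac12]$. So these values define a valid noise law. At context $u_j$, the low price earns $\omega_j\varepsilon/2$ more than the high price.

Flipping $\omega_j$ affects only rounds with context $u_j$. By \eqref{eq:kl} and the chain rule, the two laws of the history have divergence at most $\frac TJ\cdot\frac{16}{3}(2\varepsilon)^2\le\frac1{12}$. By Pinsker's inequality, their total variation distance is below $\frac14$. Averaged over the signs, the seller therefore posts the worse price with probability at least $\frac38$ in every round. The average regret is at least $3T\varepsilon/16\ge cT^{2/3}$.
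\end{proof}

\subsection{Proof of Theorem~\ref{thm:revisions}(i)}\label{app:rev-upper}

\begin{proof}
We describe two policies and then combine them.

\paragraph{Few revisions.}
At the start and whenever the menu changes, run Algorithm~\ref{alg:main} afresh with horizons $2,4,8,\ldots$. Regret per round is nonnegative, so interrupting a run cannot increase its regret. By Theorem~\ref{thm:main}, a period of length $\tau$ costs at most $Cd^{1/3}\tau^{2/3}\log^4T$. By concavity, the first $g$ periods cost at most $Cd^{1/3}g^{1/3}T^{2/3}\log^4T$.

\paragraph{Arbitrary revisions.}
Assume $d\le T^{3/4}$, since otherwise $d^{1/3}T^{3/4}\ge T$. Let $N:=\lceil T^{1/4}d^{-1/3}\rceil$. For $\phi=(\theta,\tau_1,\ldots,\tau_{N-1})$, define
\[
q_\phi(x,p):=\frac1N\,|\{j:p-\langle x,\theta\rangle\le\tau_j\}| .
\]
The function $S$ is left-continuous with limits $1$ and $0$. So $\tau_j^\star:=\max\{w:S(w)\ge j/N\}$ exists, and $\phi^\star:=(\thst,\tau^\star)$ satisfies $q-1/N\le q_{\phi^\star}\le q$.

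Observe $k:=\lceil\sqrt{T(d+N)}\rceil$ contexts while posting arbitrary menu prices. Each $\phi$ defines a table of values $q_\phi(x,p)$ over these contexts and the price list. Keep one $\phi$ for each table. By Fact~\ref{fact:signs}, the number of tables on any $2k$ contexts is at most $\Pi:=(4kTN+1)^{d+N}$, and $\ln\Pi\le C(d+N)\log T$.

Apply Fact~\ref{fact:vc}, with $\delta=1/T$, to the events that $q_\phi(x,\cdot)$ and $q_{\phi^\star}(x,\cdot)$ differ somewhere on the list. One kept parameter has the same table as $\phi^\star$. Except with probability $1/T$, it differs from $\phi^\star$ on a fresh context with probability at most $C(d+N)\log T/k$.

Now use $N$ arms. Arm $i$ posts the lowest menu price in $[(i-1)/N,i/N]$, or any menu price if there is none. Each kept $\phi$ is an expert that recommends an arm maximizing $p\,q_\phi(x_t,p)$. An expert that agrees with $\phi^\star$ at $x_t$ loses at most $2/N$ in that round. With $N$ arms and at most $\Pi$ experts, EXP4 has expected regret at most $C\sqrt{NT\ln\Pi}$ against each expert \citep{auer2002}. The total regret is thus at most
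\[
1+k+\frac{CT(d+N)\log T}{k}+\frac{2T}{N}+C\sqrt{NT(d+N)\log T}\ \le\ Cd^{1/3}T^{3/4}\log T ,
\]
where we used $d+N\le2dN$ and $N\le2T^{1/4}d^{-1/3}$.

\paragraph{Combination.}
Follow the first policy for $\lfloor T^{1/4}\rfloor$ periods, and switch to the second if the menu changes again. The switching time is deterministic, because the menus are fixed in advance. No switch occurs if $\Gamma\le T^{1/4}$, and the claimed bound follows in both cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:revisions}(ii)}\label{app:rev-lower}

\begin{proof}
Set
\[
g:=\min\{\Gamma,\lfloor T^{1/4}\rfloor\},\qquad \tau:=\lfloor T/g\rfloor,\qquad K:=8\lceil(T/g)^{1/3}\rceil,\qquad \varepsilon:=\frac1{8K}.
\]
Then $K\ge8$, $g\le K/2$ and $\tau\le K^3$. There are $g$ periods of $\tau$ rounds. Any remaining rounds use the last menu and are ignored.

\paragraph{The demand curve.}
Let $b_k:=\frac12+\frac{k}{2K}$. The price list consists of
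\[
p_{k,i}:=b_k-\frac{i\varepsilon}{K},\qquad 1\le k\le K,\quad1\le i\le g .
\]
It has $Kg\le16\sqrt T\le T$ elements. Since $i\varepsilon/K\le\varepsilon/2$, we have $b_{k-1}<p_{k,i}<b_k$.

Draw distinct indices $k_1,\ldots,k_g$ uniformly from $\{1,\ldots,K\}$, and set
\[
S(p_{k,i}):=\frac1{4b_k}+\varepsilon\,\Ind\bigl\{k\in\{k_1,\ldots,k_i\}\bigr\}.
\]
For fixed $k$, raising $i$ lowers the price and does not lower demand. Across values of $k$, monotonicity follows from $\frac1{4b_{k-1}}-\frac1{4b_k}\ge\varepsilon$. All values lie in $[\frac14,\frac12]$. They therefore define one valuation law on $[0,1]$, which is used in every round.

\paragraph{The menus.}
The menu of period $i$ is $\{p_{k,i}:k\notin\{k_1,\ldots,k_{i-1}\}\}$. Its prices with $k\ne k_i$ earn at most $\frac14$. The price with $k=k_i$ earns at least
\[
\Bigl(b_k-\frac\varepsilon2\Bigr)\Bigl(\frac1{4b_k}+\varepsilon\Bigr)\ge\frac14+\frac\varepsilon2-\frac\varepsilon4=\frac14+\frac\varepsilon4 .
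\]

\paragraph{Regret in one period.}
Condition on $k_1,\ldots,k_{i-1}$ and on the history before period $i$. These indices determine the first $i$ menus and the demand at every price offered so far. Hence $k_i$ is uniform on the $K':=K-i+1\ge K/2$ remaining indices.

Let $\E_k$ denote expectation when $k_i=k$. Let $\E_0$ refer to the auxiliary experiment in which every price $p_{k,i}$ on the current menu has demand $1/(4b_k)$. Let $Z_k$ count the rounds of the period in which $p_{k,i}$ is posted. By \eqref{eq:kl}, the chain rule and Pinsker's inequality,
\[
\E_kZ_k\le\E_0Z_k+\tau\sqrt{\tfrac83\,\varepsilon^2\,\E_0Z_k}.
\]
Average over $k$, using $\sum_kZ_k=\tau$ and concavity of the square root:
\[
\frac1{K'}\sum_k\E_kZ_k\le\frac{\tau}{K'}+\tau\sqrt{\frac{8\varepsilon^2\tau}{3K'}}\le\tau\Bigl(\frac14+\frac1{\sqrt{12}}\Bigr)\le\frac{3\tau}{5}.
\]
The expected regret of the period is therefore at least $\frac25\tau\cdot\frac\varepsilon4=\tau/(80K)$.

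Summing over periods gives average regret at least $g\tau/(80K)\ge g^{1/3}T^{2/3}/2560$. Some fixed choice of $k_1,\ldots,k_g$ attains this, and that choice fixes both the valuation law and the menus in advance. Finally, $g\ge\frac12\min\{\Gamma,T^{1/4}\}$.
\end{proof}

\end{document}
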